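# THE LAW OF THE OPTIMAL FOREST FOR STOCHASTIC TRANSPORTATION PROBLEMS WITH ERLANG DEMAND LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the distribution of the optimal forest in a class of random instances of the stochastic transportation problem. The costs are positive and nondegenerate, the recourse functions are smooth and strictly convex, and the demand levels are independent Erlang variables with a common scale. The optimal forest and its prices then have the same law as those of a linear problem with Poisson supplies.

For exponential levels, independent exponential costs and recourse cost $z^2/(2k)$ for a shortfall $z$, the forest is generated exactly by an additive coalescent with immigration. On an $n\times n$ tableau with equal supplies, we obtain its expected number of trees asymptotically. If, in addition, supply is scarce and $k=o(n/\log n)$, one tree contains almost all served destinations when $k=o(\sqrt n)$, and every tree has size $o(n)$ when $k/\sqrt n\to\infty$.

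## 1. INTRODUCTION

The forest iteration methods of Qi [13,14] solve the stochastic transportation problem (STP) by searching for its optimal forest. The same forests occur in semi-unbalanced optimal transport [1], and the quadratic case can now be solved in strongly polynomial time [15]. In the last section of [13], Qi observes that forests are unavoidable. The deterministic transportation problem (TP) has a spanning tree of tight arcs, while the STP in general has none.

This raises a quantitative question. How likely is a given forest to be the optimal one? In particular, into how many pieces does uncertain demand break the spanning tree, and how large are they?

The closest results concern linear problems. Xu [17] proves that the expected cost of matching a random sample to fixed targets equals, after normalization, that of transport to Dirichlet masses. Dütting, Feldman and Molina [7] use a Poisson–exponential duality for expected optimal values. Urn processes give the expected cost of random assignment and flow problems [4,16]. For the random assignment problem, Mordant [10] describes the dual variables by independent exponential gaps, and [9] describes the tight tree as a weighted random spanning tree. We know of no corresponding result for nonlinear recourse, where the number of components is itself random and each component has its own nonlinear equation.

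Section 2 describes the model, and Section 3 introduces an associated linear problem. In Section 4 we prove that, for Erlang levels, the two problems have the same forest and prices in law. This holds for every positive nondegenerate cost matrix.

From Section 5 onwards we take exponential levels and costs, and the quadratic recourse $z^2/(2k)$ of the example in [13]. Section 5 constructs the whole optimal forest, for arbitrary supplies, without solving any optimization problem. Section 6 gives the expected optimal value and counts the trees. Section 7 shows that, for equal and scarce supplies, the large tree breaks up when $k$ is of order $\sqrt n$. A small example is checked by direct integration in Section 8, and Section 9 discusses the limits of the results.

## 2. THE STP WITH RANDOM DEMAND LEVELS

There are $m$ rows with supplies $a_i>0$, and $n$ destination columns with costs $c_{ij}>0$. Column $n+1$ is a dummy with zero costs.

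Let the *level* $D_j>0$ be the quantity which minimizes the expected recourse cost $\varphi_j$ at destination $j$. We suppose that the additional cost of a shortfall $z\in[0,D_j]$,

$$\psi_j(z)=\varphi_j(D_j-z)-\varphi_j(D_j),$$

is given by a function which does not depend on $D_j$. It never pays to ship more than $D_j$, so the STP is

$$\begin{aligned}
Z=\min_{x,z\ge0}\ &\sum_{i,j}c_{ij}x_{ij}+\sum_{j=1}^n\psi_j(z_j)\\
\text{s.t. }\ &\sum_{j=1}^{n+1}x_{ij}=a_i, && i=1,\dots,m\\
&\sum_{i=1}^m x_{ij}+z_j=D_j, && j=1,\dots,n.
\end{aligned}\tag{2.1}$$

**Smoothness assumption.** The derivative $\psi_j'$ is an increasing homeomorphism from $[0,\infty)$ onto $[0,\bar v_j)$, where $\bar v_j\le\infty$. Its inverse $g_j$ has a positive continuous derivative on $(0,\bar v_j)$. ▪

This holds if the penalty and salvage costs are positive and the demand is $D_j$ plus a fixed noise with a positive continuous density on the line. It also covers the uniform demands of [13, Section 9], where

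$$\psi_j(z)=z^2/(2k),\qquad g_j(v)=kv \tag{2.2}$$

with $k=1/6$. There $k$ is the width of the demand distribution divided by the unit penalty.

**Nondegeneracy assumption.** No cycle of the $m\times(n+1)$ tableau has alternating cost sum zero. ▪

The optimality conditions ask for a multiplier $(u,v)$ such that

$$v_{n+1}=0,\qquad u_i+v_j\le c_{ij},\qquad u_i+v_j=c_{ij}\ \text{ if } x_{ij}>0, \tag{2.3}$$

and $v_j\le\psi_j'(z_j)$, with equality if $z_j>0$. Note that $u\le0$. If $z_j=0$, then some $x_{ij}$ is positive, giving $v_j>0=\psi_j'(0)$. Hence $z_j=g_j(v_j)>0$.

Strict convexity makes $z$ unique. This determines $v$, and then $u_i=\min_j(c_{ij}-v_j)$. The tight arcs contain no cycle, so $x$ is also unique. Its support $f$, regarded as a graph on all $m+n+1$ nodes, is the *optimal forest*.

**Definition 2.1.** A tree of a forest is *free* if it does not contain the dummy. A free tree is *proper* if it contains a row; otherwise it is a single unserved destination. The *size* of a tree is its number of destinations. We write $\tau$ for the number of free trees and $\tau^*$ for the number of proper ones. ▪

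Thus $|f|=m+n-\tau$, and $f$ is a spanning tree exactly when $\tau=0$.

We draw an instance by taking the $D_j$ independent, with Erlang densities $d^{\,b_j-1}e^{-d}/(b_j-1)!$ for given integers $b_j\ge1$. The levels are known when (2.1) is solved.

## 3. THE ASSOCIATED LINEAR PROBLEM

Let $s_i$ be Poisson with mean $a_i$. Let $\beta_{j1}<\beta_{j2}<\cdots$ be the points of a Poisson process on $(0,\bar v_j)$ in which the number $L_j(v)$ of points strictly below $v$ has mean $g_j(v)$. These variables and processes are independent.

The *associated problem* is obtained from (2.1) by replacing $a_i$ by $s_i$, $D_j$ by $b_j$, and $\psi_j$ by the piecewise linear function with slope $\beta_{jr}$ on $[r-1,r]$. For an integer solution, the optimality conditions are (2.3) and

$$\beta_{j,z_j}\le v_j\le\beta_{j,z_j+1},\qquad \beta_{j0}=-\infty. \tag{3.1}$$

For a forest $f$ in which every row has degree $d_i\ge1$, let $P_f$ be the set of $(u,v)$ satisfying

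$$v_{n+1}=0,\qquad 0<v_j<\bar v_j\ \ (j\le n),\qquad u_i+v_j\le c_{ij},\ \text{ with equality on } f.$$

**Definition 3.1.** A *certificate* consists of such a forest $f$, a point $(u,v)\in P_f$, a *root* column in each free tree, and integers $y_{ij}\ge0$ on $f$. At each root $j$, the price $v_j$ must be one of the points $\beta_{jr}$, and

$$\sum_jy_{ij}+d_i-1=s_i\quad(i\le m),\qquad \sum_iy_{ij}+L_j(v_j)=b_j-1\quad(j\le n).\ ▪ \tag{3.2}$$

This is a form of Cunningham's strongly feasible basis [5]. The next lemma identifies its prices as the least market-clearing prices, familiar from auction theory [6].

**Lemma 3.1.** *The vector $(u,v)$ of a certificate is the optimal multiplier of the associated problem with greatest $u$ and least $v$. Almost surely there is at most one certificate, and its forest is the set of tight arcs.* ▪

*Proof.* Root the dummy tree at $n+1$. Put $\hat x_{ij}=y_{ij}+1$ if $j$ is a child of $i$, and $\hat x_{ij}=y_{ij}$ if $j$ is the parent of $i$. By (3.2), the row sums are $s_i$. The shortfall is $L_j(v_j)+1$ at a root and $L_j(v_j)$ at every other destination. Hence (3.1) holds, with equality on the left at the roots, and $\hat x$ is optimal.

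Any other optimal multiplier $(u',v')$ satisfies (2.3) and (3.1) with $\hat x$. Thus $v_j'\ge v_j$ at the roots and at the dummy. If $v'_j\ge v_j$ and $i$ is a child of $j$, then $u'_i\le c_{ij}-v'_j\le u_i$. If $u'_i\le u_i$ and $j$ is a child of $i$, then $\hat x_{ij}>0$, so $v'_j=c_{ij}-u'_i\ge v_j$. Induction down the trees proves the first assertion.

Call a column an anchor if it is the dummy or if its price is one of its points $\beta_{jr}$. A tight path between two anchors would make a point, or a difference of points of two independent processes, equal to one of finitely many alternating cost sums. This has probability zero.

Every tree of $f$ contains an anchor, and there are no tight cycles. Therefore $f$ contains all tight arcs, and its roots are determined. Finally, (3.2) determines $y$ by successive removal of leaves. ▪

## 4. THE LAW OF THE OPTIMAL FOREST

**Theorem 4.1.** *Under the assumptions of Section 2, the associated problem almost surely has exactly one certificate. Its triple $(f,u,v)$ has the same distribution as the optimal forest and multiplier of (2.1).* ▪

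*Proof.* Fix a forest $f$ covering all rows, with $\tau$ free trees. We use one price $v_j$ from each free tree as coordinates $\alpha$ on $P_f$. The measure $d\alpha$ does not depend on which columns are chosen.

Let $X_f$ be the set of positive flows on $f$ with row sums $a_i$. Its coordinates are obtained by omitting one flow in each row, and its dimension is $n-\tau$. In dimension zero we use counting measure. Write $w_j=\sum_ix_{ij}$ and consider the map

$$(x,\alpha)\longmapsto D,\qquad D_j=w_j+g_j(v_j).$$

By Section 2, this map is injective on $X_f\times P_f$. For a Borel set $B\subseteq P_f$, the image of $X_f\times B$ is the set of levels for which the optimal forest is $f$ and the multiplier lies in $B$.

The Jacobian matrix has one block for each tree. In a tree $G$, distinguish one column, taking the dummy if it is present. The flows and the sums $w_j$ at the other columns determine each other by affine maps with integer linear parts. This change of variables has determinant $\pm1$. If $G$ is free, replace the distinguished level by

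$$\sum_{j\in G}D_j=\sum_{i\in G}a_i+\sum_{j\in G}g_j(v_j),$$

which does not depend on $x$. The block becomes triangular. The probability we seek is therefore

$$\int_B\ \prod_{G\text{ free}}\Big(\sum_{j\in G}g_j'(v_j)\Big)\int_{X_f}\prod_{j\le n}\frac{(w_j+g_j(v_j))^{b_j-1}}{(b_j-1)!}\,e^{-w_j-g_j(v_j)}\,dx\,d\alpha. \tag{4.1}$$

Expand each power by the multinomial theorem, and write

$$\exp\Big(-\sum_{j\le n}w_j\Big)=\prod_i e^{-a_i}\sum_{y_{i,n+1}\ge0}\frac{x_{i,n+1}^{\,y_{i,n+1}}}{y_{i,n+1}!}.$$

All terms are nonnegative. The integral of $\prod_j x_{ij}^{y_{ij}}/y_{ij}!$ over the simplex of row $i$ is $a_i^r/r!$, where $r=\sum_jy_{ij}+d_i-1$. With $\pi(r;\lambda)=e^{-\lambda}\lambda^r/r!$, the inner integral in (4.1) becomes

$$\sum_y\ \prod_i\pi\Big(\sum_jy_{ij}+d_i-1;\,a_i\Big)\prod_{j\le n}\pi\big(r_j;g_j(v_j)\big). \tag{4.2}$$

The sum is over nonnegative integers $y$ on $f$ such that $r_j:=b_j-1-\sum_iy_{ij}\ge0$ for $j\le n$.

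Expanding the first product in (4.1) amounts to choosing a root in each free tree. Fix the roots and $y$. The factors now have the following meanings:

- The factor of row $i$ is the probability that $s_i$ satisfies (3.2).
- The factor $\pi(r_j;g_j(v_j))g_j'(v_j)$ of a root is the density of $\beta_{j,r_j+1}$ at $v_j$.
- The factor of any other destination is the probability that $L_j(v_j)=r_j$.

Thus (4.1) is also the expected number of certificates with forest $f$ and prices in $B$. Taking $B=P_f$ and summing over $f$, we find that the expected number of certificates is one. Lemma 3.1 completes the proof. ▪

The use of row degrees and products of simplices in this computation has its origin in Balinski's signatures [3] and Postnikov's volume formulas [12].

When all $b_j=1$, the associated problem is an assignment problem. Row $i$ has $s_i$ places, and leaving destination $j$ unassigned costs $\beta_j:=\beta_{j1}$. The conditions of Definition 3.1 reduce to $(u,v)\in P_f$ and

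$$\begin{gathered}
\beta_j\ge v_j,\ \text{ with equality at the roots},\\
d_i-1\le s_i,\ \text{ with equality unless }(i,n+1)\in f.
\end{gathered}\tag{4.3}$$

The roots are exactly the unassigned destinations. We obtain a bound which involves neither the costs nor the recourse functions.

**Corollary 4.1.** *For exponential levels, $\tau$ is distributed as the number of unassigned destinations. In particular, $\Pr(\tau\le r)$ is at most the probability that a Poisson variable with mean $\sum_ia_i$ is at least $n-r$.* ▪

## 5. THE COALESCENT CONSTRUCTION

From now on the recourse is given by (2.2), and all the $D_j$ and $c_{ij}$, $j\le n$, are independent exponential variables with mean one. Nondegeneracy holds almost surely.

Draw the $s_i$ as before. Start independent Poisson clocks: clock 0 has rate $k$, and each row has a clock of rate one. We use the following terms.

- All rings of clock 0, and the first $s_i$ rings of row $i$, are *arrivals*. Their times are $T_1<T_2<\cdots$, and $T_0=0$.
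- Row $i$ *closes* at its $(s_i+1)$-st ring, at time $\theta_i$.
- An arrival is *pending* until its row closes. Arrivals of clock 0 always remain pending.

Let $l(t)$ be one plus the number of arrivals up to time $t$. Put $l_i=l(\theta_i)$, and let $\nu_i$ be the number of pending arrivals just before $\theta_i$.

**Algorithm 5.1.**

1. At each of the times $T_0,\dots,T_{n-1}$, create a column as a new one-node tree.
2. When row $i$ closes before $T_n$, choose an existing column uniformly. Then choose a uniform set of $s_i$ trees not containing it, and a uniform column in each. Join row $i$ to these $s_i+1$ columns.
3. At time $T_n$, match the trees uniformly with the pending arrivals, and choose a uniform column in each tree. If the arrival belongs to row $i$, join this column to $i$. If it belongs to clock 0, make the column a root.
4. Join all unclosed rows to the dummy, and label the destinations by a uniform permutation.
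5. Put $p(t)=\int_{\min(t,T_n)}^{T_n}dt'/l(t')$. A column created at time $t$ receives the price $v=p(t)$, and row $i$ receives $u_i=-p(\theta_i)$. ▪

Before $T_n$ the number of trees is one more than the number of pending arrivals, and at $T_n$ the two numbers are equal. All the choices are therefore possible.

In Step 2 a set of $s_i+1$ trees is merged with probability proportional to its total size. For pairs this is the rule of the additive coalescent [2,11].

**Theorem 5.1.** *For all $m$, $n$, $k>0$ and supplies $a_i>0$, the output of Algorithm 5.1 has the distribution of the optimal forest and multiplier $(f,u,v)$.* ▪

*Proof.* By Theorem 4.1, it suffices to compare the output with the certificate, conditionally on $s$.

Fix a rooted forest whose degrees satisfy (4.3), and let $C$ be the set of rows not adjacent to the dummy. The random costs on the forest and the values $\beta_j$ at the roots correspond to $(v_j)_{j\le n}$ and $(u_i)_{i\in C}$ by a triangular linear map of determinant $\pm1$. The remaining variables need only satisfy $c_{ij}\ge u_i+v_j$ and $\beta_j\ge v_j$. Since $\beta_j$ is exponential with rate $k$, the certificate has density

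$$k^\tau\exp\Big(-k\sum_{j\le n}v_j-\sum_i\sum_{j\le n}(u_i+v_j)^+\Big). \tag{5.1}$$

This formula holds where $v_j>0$ for $j\le n$, $u_i<0$ on $C$, and $u_i+v_j>0$ on the non-dummy arcs of $f$. Every output of the algorithm satisfies these conditions and the degree conditions.

Now fix a possible output. Its prices determine the order and the times of all arrivals and closings up to $T_n$, but not the clocks to which the arrivals belong. Let $\nu$ be the final number of pending arrivals. Assigning arrivals to the rows in their order of closing, we count

$$M=\prod_{i\in C}\binom{\nu_i}{s_i}\cdot\frac{\nu!}{\tau!\prod_{i\notin C}(d_i-1)!} \tag{5.2}$$

possibilities. Each has the same density with respect to the event times, namely

$$k^\tau\exp\Big(-kT_n-\sum_i\min(\theta_i,T_n)\Big). \tag{5.3}$$

Suppose that row $i$ joins specified columns in trees of sizes $n_0,\dots,n_{s_i}$. Summing over the column chosen first, this has probability

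$$\frac{n_0+\dots+n_{s_i}}{n_0\cdots n_{s_i}}\cdot\frac1{l_i\binom{\nu_i}{s_i}}.$$

The first factors telescope to the product of the tree sizes just before Step 3. The choice of one column in each tree cancels this product. The matching contributes the reciprocal of the last factor in (5.2), and the labelling contributes $1/n!$. The choices in Steps 2–4 thus have total probability

$$\Big(M\,n!\prod_{i\in C}l_i\Big)^{-1}.$$

Each time interval between events is $l$ times the corresponding gap between prices. Passing from times to prices therefore multiplies the density by $n!\prod_{i\in C}l_i$. Hence the output has density (5.3) with respect to the prices.

Since $l(t)$ columns exist at time $t<T_n$, Step 5 gives

$$\sum_{j\le n}v_j=T_n,\qquad \sum_{j\le n}(u_i+v_j)^+=\min(\theta_i,T_n). \tag{5.4}$$

So (5.3) equals (5.1) on the set of possible outputs. Both are probability densities, and the theorem follows. ▪

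The arcs with $u_i+v_j>0$ form a Ferrers graph. The cancellation above is a sequential counterpart of the product formula for spanning trees of such graphs [8].

## 6. THE OPTIMAL VALUE AND THE NUMBER OF TREES

**Theorem 6.1.** *In the model of Section 5, $\tau$ is distributed as the number of rings of clock 0 in $(0,T_n]$, and*

$$EZ=\sum_{r=1}^n\frac{ET_r}{r}.\ ▪$$

*Proof.* The first assertion follows from Step 3. As a function of $D_n$, the value $Z$ is convex with derivative $v_n$. At $D_n=0$ it is the value $Z'$ of the problem with $n-1$ destinations. Since the exponential density equals its own tail function, $EZ-EZ'=Ev_n$. By symmetry and (5.4), this is $ET_n/n$. Induction on $n$ finishes the proof. ▪

For fixed $s$, the sum is Wästlund's expression [16] for the expected value of the associated linear problem. Theorem 6.1 shows that its Poisson average solves the nonlinear problem.

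We next count the proper trees. Let $m=n$, let all supplies equal a fixed $a>0$, and let $k/n\to\kappa\in[0,\infty)$. For independent Poisson variables $s$ and $N(t)$ with means $a$ and $t$, put

$$\rho(t)=\kappa t+E\min(s,N(t)),\qquad h(t)=\Pr(N(t)=s),\qquad T=\sup\{t:\rho(t)<1\}\le\infty.$$

The closing times have density $h$, and

$$\Pr(\theta_i>t)\le E\,2^{\,s-N(t)}=e^{a-t/2}. \tag{6.1}$$

**Theorem 6.2.** *Under these conditions,*

$$|E\tau^*-(\gamma+o(1))k|\le1,\qquad \gamma=\int_0^T\Big(1-\exp\Big(-\int_t^T\frac{h(t')}{\rho(t')}\,dt'\Big)\Big)dt\in(0,\infty).\ ▪$$

*Proof.* Put $\varepsilon_i=s_i/\nu_i$, with $\varepsilon_i=0$ if $s_i=0$, and define

$$\Pi(t)=\prod_{t<\theta_i<T_n}\Big(1-\frac1{l_i}\Big),\qquad R(t)=\frac\tau\nu\prod_{t<\theta_i<T_n}(1-\varepsilon_i).$$

Given the clocks, a column created at time $t$ ends as an isolated node with probability $\Pi(t)R(t)$.

Now condition only on $s$, on the arrival and closing times up to $T_n$, and on the number of arrivals of each clock by then. The assignments counted in (5.2) are equally likely. Hence $R(t)$ is also the conditional probability that the arrival at time $t$ belongs to clock 0.

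The expected number of isolated columns, apart from the one created at $T_0$, is therefore $E\sum_t\Pi(t)$, summed over the rings $t<T_n$ of clock 0. We subtract this from $E\tau$. The ring at $T_n$ and the column at $T_0$ each contribute at most one, with opposite signs. Thus $E\tau^*$ differs by at most one from

$$E\sum_t(1-\Pi(t))=k\int_0^\infty E\big(1-\Pi^+(t)\big)\,dt.$$

Here we have used the Mecke formula for a Poisson process, and $\Pi^+(t)$ is computed with an extra ring of clock 0 at time $t$.

By the law of large numbers, $l(t)/n\to\rho(t)$ locally uniformly, the empirical distribution of the closing times tends to $h(t)\,dt$, and $T_n\to T$, all in probability.

Let $q>0$ be the probability that a row has an arrival by time 1. On the event $\theta_i>1$, the number $l_i$ is at least one plus a binomial $(n-1,q)$ variable determined by the other rows. The reciprocal of this bound has mean at most $1/(nq)$. By (6.1),

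$$E\sum_{\theta_i>t}1/l_i\le e^{a-t/2}/q\qquad(t\ge1).$$

Late closings are therefore uniformly negligible. It follows that $\Pi^+(t)$ tends in probability to $\exp(-\int_t^Th/\rho)$ for $0<t<T$, and to 1 for $t>T$. The same estimate bounds $E(1-\Pi^+(t))$, so dominated convergence applies. ▪

## 7. THE SIZES OF THE TREES

Many trees split off as soon as $k$ is large. We show that, when supply is scarce, one tree nevertheless remains dominant until $k$ reaches order $\sqrt n$.

Let $Q$ be the sum of the squared tree sizes. Then $Q/n$ is the mean size of the tree containing a uniformly chosen destination.

**Theorem 7.1.** *In the model of Section 5, let $m=n\to\infty$, let all supplies equal a fixed $a\in(0,1)$, and let $k=o(n/\log n)$.*

*(i) The ratio of $Q/n$ to $\min(n,\,n^2/k^2)$ and its reciprocal are bounded in probability.*

*(ii) If $k/\sqrt n\to\infty$, the largest tree has size $o(n)$ in probability.*

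*(iii) If $k/\sqrt n\to0$, the largest tree has size $an+o(n)$, and the other proper trees have total size $o(n)$, in probability.* ▪

Throughout this section, $c$ and $K$ denote positive constants depending only on $a$. Define

$$\omega(t)=k+\sum_{\theta_i\ge t}\frac{s_i}{\theta_i},\qquad \Lambda(t,t')=\sum_{t\le\theta_i<t'}\varepsilon_i.$$

**Lemma 7.1.** *Under the hypotheses of Theorem 7.1, the following hold with probability tending to one.*

*(a) All rows close before time $3\log n$, and $l(3\log n)=an+o(n)<n$.*

*(b) $\max s_i\le\log n$, $\ \sum s_i^2\le3n$, $\ l(1)\ge cn$, and $cn\le\omega(1)\le\omega(0)\le n$.*

*(c) If $s_i\ge1$ and $\omega(\theta_i)\ge n^{1/3}$, then $\nu_i=(1+O(n^{-1/8}))\,\theta_i\omega(\theta_i)$ and $l_i\le2n\theta_i$.*

*(d) Uniformly for $t<t'$ with $\omega(t')\ge n^{1/3}$,*

$$\Lambda(t,t')\le\log\frac{\omega(t)}{\omega(t')}+o(1),$$

*and equality holds up to $o(1)$ if $t\ge1$.* ▪

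*Proof.* Part (a) follows from (6.1), from $\sum s_i=an+o(n)$, and from $k\log n=o(n)$. Part (b) follows from the Poisson tail bound and the law of large numbers, since $E(s_i/\theta_i)=\Pr(s_i\ge1)<1$.

With probability $1-O(n^{-1/3})$, no row rings twice before time $n^{-2/3}$. Together with (b), this gives $\theta_i\omega(\theta_i)\ge cn^{1/3}$ for the rows in (c).

Given all the $s_i$ and $\theta_i$, the arrivals of row $i$ are $s_i$ independent uniform points in $(0,\theta_i)$. Thus $\nu_i$ and $l_i-1$ are each a sum of independent Bernoulli variables and a Poisson variable. The first has mean $\theta_i\omega(\theta_i)$, and the second has mean at most $\theta_i\omega(0)$. Chernoff's inequality and a union bound give (c).

By (c), $\varepsilon_i=(1+O(n^{-1/8}))\delta_i$, where $\delta_i=s_i/(\theta_i\omega(\theta_i))$. The product of the factors $1-\delta_i$ over $t\le\theta_i<t'$ is $\omega(t')/\omega(t)$, whose logarithm is $O(\log n)$. We always have $\delta_i\le-\log(1-\delta_i)$. After time 1 we also have $\delta_i\le n^{-1/3}\log n$. These facts prove (d). ▪

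*Proof of Theorem 7.1.* Fix clocks satisfying Lemma 7.1, so that expectations refer only to the choices in Algorithm 5.1. By (a), all rows close before $T_n$, and Steps 3 and 4 change no sizes.

Consider one closing, and omit the index $i$. Let $Q$ and $Q_3\le Q^{3/2}$ be the current sums of squared and cubed sizes. Let $U$ be the size of the tree chosen first, and $V$ the total size of the other chosen trees. Given the first tree, each other tree is chosen with probability $\varepsilon$, and each pair with probability at most $\varepsilon^2$. Consequently,

$$E(UV)=\varepsilon\Big(Q-\frac{Q_3}{l}\Big),\qquad E(U^2V^2)\le\frac{Q_3}{l}\,(\varepsilon Q+\varepsilon^2l^2). \tag{7.1}$$

The new value $Q'$ satisfies

$$Q'\ge Q+2UV,\qquad EQ'\le(1+2\varepsilon)Q+\varepsilon^2l^2. \tag{7.2}$$

*The upper bound.* If $k<\sqrt n$, the bound $Q\le n^2$ suffices. Otherwise $\omega\ge\sqrt n$ at all times. Each new column adds one to $Q$, so (7.2) gives, for the final forest,

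$$EQ\le n\,e^{2\Lambda(0,\infty)}+\sum_i\varepsilon_i^2l_i^2\,e^{2\Lambda(\theta_i,\infty)}.$$

By (d), $e^{\Lambda(t,\infty)}\le2\omega(t)/k$. By (c), $\varepsilon_il_i\omega(\theta_i)\le4ns_i$. Hence (b) yields $EQ\le Kn^3/k^2$. Markov's inequality gives the upper bound in (i). It also gives (ii), since the largest size is at most $\sqrt Q$.

*The lower bound.* The quantity $Y=n/\sqrt Q$ never increases. Consider a closing after time 1 with $s_i\ge1$ and $\omega(\theta_i)\ge n^{1/3}$. Apply

$$(1+\eta)^{-1/2}\le1-\tfrac12\eta+\tfrac38\eta^2\qquad(\eta\ge0)$$

with $\eta=2UV/Q$. By (7.1) and (7.2),

$$EY'\le Y\Big(1-\varepsilon+\frac52\,\varepsilon\,\frac{\sqrt Q}{l}+\frac32\,\varepsilon^2\frac{l}{\sqrt Q}\Big).$$

We have $Y\sqrt Q/l=n/l\le1/c$. There are $\nu_i+1$ trees, so $l/\sqrt Q\le\sqrt{\nu_i+1}$ by the Cauchy–Schwarz inequality. Parts (b) and (c) then give $\varepsilon l/\sqrt Q\le n^{-1/8}$ for large $n$. Thus

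$$EY'\le(1-\varepsilon')Y+K\varepsilon',\qquad \varepsilon'=(1-2n^{-1/8})\varepsilon.$$

At time 1 we have $Q\ge l(1)\ge cn$, and so $Y\le\sqrt{n/c}$. Iterating and using (d), we obtain

$$EY(t)\le K\big(1+\omega(t)/\sqrt n\big)\qquad\text{if }1\le t\le3\log n\text{ and }\omega(t)\ge n^{1/3}. \tag{7.3}$$

Between times 1 and $3\log n$, the function $\omega$ decreases from at least $cn$ to $k$, in jumps of at most $\log n$. We can therefore choose $t_1$ in this interval with $\omega(t_1)$ between $\max(k,\sqrt n)$ and twice that value. By (7.3) and Markov's inequality, for every $\delta>0$,

$$\Pr\big(Q(t_1)<\delta n^2\min(1,n/k^2)\big)\le K\sqrt\delta. \tag{7.4}$$

Since $Q$ never decreases, this completes (i).

*The large tree.* Let $k=o(\sqrt n)$. Choose $t_2>t_1$ with $\omega(t_2)$ between $\max(k,n^{1/3})$ and twice that value. By (d), $\Lambda(t_1,t_2)\to\infty$.

Outside the event in (7.4), some tree has size at least $\delta n$ at time $t_1$. At each later closing, it absorbs any specified column outside it with probability at least $\delta\varepsilon_i$. A column present at time $t_1$ is thus still outside at time $t_2$ with probability at most $\exp(-\delta\Lambda(t_1,t_2))$, which tends to zero.

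For each fixed $t$, the ratio $\omega(t)/n$ has a positive limit, so $t_1\to\infty$ in probability. Since $l(t)/n\to E\min(s,N(t))$, and this limit increases to $a$, we have $l(t_1)=an+o(n)$. Finally, all columns created after time $3\log n$ remain isolated. By (a), the proper trees therefore have total size at most $an+o(n)$. Letting $\delta\to0$ proves (iii). ▪

## 8. A NUMERICAL EXAMPLE

Take $m=n=2$. We compute the probability of two proper trees, in which case each row sends its whole supply to a different destination.

In Algorithm 5.1 this requires $s_1=s_2=0$. Writing C for a closing and A for an arrival, the first three events must be CAC or ACC. These orders have probabilities

$$\frac2{k+2}\cdot\frac k{k+1}\cdot\frac1{k+1}\qquad\text{and}\qquad\frac k{k+2}\cdot\frac2{k+2}\cdot\frac1{k+1}.$$

In either case the rows choose different columns with probability $1/2$. Hence

$$\Pr(\tau^*=2)=e^{-a_1-a_2}\,\frac{k(2k+3)}{(k+1)^2(k+2)^2}. \tag{8.1}$$

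For $k=1/6$, as in [13], the fraction is $720/8281$.

We can check (8.1) directly from (2.1). For each of the two pairings, the levels exceed the paired supplies with probability $e^{-a_1-a_2}$. The resulting prices $v_1,v_2$ are then independent exponential variables with rate $k$. Put

$$X=e^{-|v_1-v_2|},\qquad W=e^{-2\min(v_1,v_2)}.$$

These are independent, with density $kx^{k-1}$ on $(0,1)$. A row attains $\min_j(c_{ij}-v_j)$ at the lower-priced destination with probability $H=X(1-W)/2$, and at the higher-priced one with probability $1-X+H$. Finally,

$$2E\big[H(1-X+H)\big]=\frac{k}{(k+1)^2(k+2)}+\frac{k}{(k+1)(k+2)^2},$$

in agreement with (8.1).

## 9. REMARKS

With equal and scarce supplies, the passage from the TP to the STP has two stages. If $k\to0$, Theorems 6.2 and 7.1 imply that there is exactly one proper tree with probability tending to one. For $1\ll k\ll\sqrt n$ there are about $\gamma k$ proper trees on average, but one of them still contains almost every served destination. Only beyond order $\sqrt n$ are all the trees small. We expect the sizes at $k=\lambda\sqrt n$ to follow the standard additive coalescent [2], but have not proved this.

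Theorem 4.1 is an identity between distributions and does not reduce an individual STP to a linear problem. Its proof depends on the Erlang form of the levels, through the expansion (4.2). We make no claim about fixed levels, nor about the validity of Sections 5–7 for other cost distributions.
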